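\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PT}{P_T}
\newcommand{\Adv}{\textnormal{Adv}}
\newcommand{\drift}{\textnormal{drift}}
\renewcommand{\d}{\textnormal{d}}

\begin{document}
\title{Optimal Adversarial Attacks for Drift Detection with Positive Thresholds and Unknown Sampling Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A drift adversarial is a data stream whose distribution changes while a drift detector stays silent. Hinder, Vaquet, and Hammer characterized these streams for two-window detectors with threshold zero and a known law of the observation times. We determine how much drift can be hidden at every positive threshold $\theta$. The attacker chooses both the data and the observation times, provided that equally long windows hold comparable amounts of data. For every finite combination of sliding, fixed, and growing windows, the answer is an explicit function of the window lengths, up to a constant factor, and a single sine wave between two concepts attains it. Each of the three standard schemes hides drift of constant size, however small $\theta$ is. Two adjacent sliding windows in the golden ratio hide only $\Theta(\sqrt\theta)$, which is best possible with two window lengths. For $k$ sliding pairs the optimal exponent is $(3k-1)/(3k+1)$. The guarantees are deterministic and also hold for finite streams.
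\end{abstract}

\section{Introduction}
\label{sec:intro}
The distribution behind a data stream rarely stays the same for long. Such concept drift degrades learned models, and in a monitored system it can be the first sign of a fault~\cite{oneortwo,gama}. Most detectors look for it by comparing the data in two time windows~\cite{kifer,oneortwo}. Anyone who relies on such a detector needs to know how much can change before it reacts.

Hinder, Vaquet, and Hammer~\cite{HVH} showed that some drifts are never noticed, and named them drift adversarials. Their main theorem describes these drifts by a system of integral equations, which they solve for three standard windowing schemes under uniform sampling. The theorem concerns a detector that reacts to arbitrarily small differences, and its equations depend on the law of the observation times. A real detector has a positive threshold and does not control when data arrive. The question of numerical stability is left open in~\cite{HVH}.

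We give a sharp quantitative form of their theorem for all finite combinations of these schemes, with arbitrary window lengths. It holds at every threshold, on every time scale, and uniformly over the observation times. It says that an attacker who controls both the distributions and the time stamps gains only a constant factor over one who mixes two concepts along a sine wave. From this we obtain the best robustness achievable with a given number of comparisons.

Other work on adversarial drift studies evasion and poisoning of adaptive classifiers~\cite{sethi,korycki}. The dependence of perceived drift on the windows is discussed in~\cite{dilemma}, and moving sums with one or several bandwidths are well understood for piecewise constant signals~\cite{eichinger,cho}. The usefulness of incommensurable lengths is classical. For exact equations under Lebesgue measure it appears in the Choquet--Deny theorem~\cite{choquet} and in the Pompeiu problem~\cite{barutello}. Diophantine approximation also governs the $L^2$ rates of boxcar deconvolution~\cite{johnstone,pensky}, which is the closest quantitative work that we know. These results rest on translation invariance, which is lost when the attacker chooses the observation times. We use a coupling of random walks in its place.

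\Cref{sec:setup} fixes the setting and recalls the known characterization. \Cref{sec:main} states our results, first in the limiting and then in the finite case. \Cref{sec:examples} works through two examples, and \cref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Concept Drift and Drift Detection}
\label{sec:setup}
We use the model of~\cite{oneortwo,HVH}. A \emph{distribution process} consists of a Markov kernel $\D_t$ from the time domain $\T=(0,\infty)$ to the data space $\X$, and a measure $\PT$ on $\T$ that records when data are observed. As in \cite[Table~1]{HVH}, this measure may be infinite. A window $W$ has the distribution $\D_W=\PT(W)^{-1}\int_W\D_t\,\d\PT(t)$, and $f_W$ denotes the $\PT$-mean of a function $f$ on $W$. A detector $A$ is given by a set $\W$ of window pairs, a metric $d$, and a threshold $\theta$. It is \emph{silent} on $(W_1,W_2)\in\W$ if
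\begin{align*}
d(\D_{W_1},\D_{W_2})\le\theta,
\end{align*}
and raises an alarm otherwise.

Fix $\PT$, and let $\Adv_0(A)$ be the set of $f:\T\to[0,1]$ with $f_{W_1}=f_{W_2}$ for all pairs. Theorem~1 of~\cite{HVH} states that $A$ is always silent at $\theta=0$ if and only if $t\mapsto\D_t(S)$ belongs to $\Adv_0(A)$ for every measurable $S$. So $A$ detects every drift exactly when the set $\Adv(A)$ of nonconstant members of $\Adv_0(A)$ is empty. We identify functions that agree almost everywhere.

\paragraph{Windows} Our detectors consist of $k$ \emph{tests}. A test has two lengths $a,b$. At every time $t\ge a$ it compares the current window $(t,t+b]$ with
\begin{align*}
(t-a,t]\quad\text{(\emph{sliding})},\qquad (0,a]\quad\text{(\emph{fixed})},\qquad\text{or}\qquad (0,t]\quad\text{(\emph{growing})}.
\end{align*}
These are the three schemes analyzed in~\cite{HVH}, where sliding tests are \emph{symmetric}, i.e., have $a=b$. We refer to fixed and growing tests as \emph{reference tests}. The unit of time is chosen so that $a+b\le1$ for all tests, and $\ell>0$ is a lower bound on all lengths.

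\paragraph{Observation times} We call $\PT$ \emph{$K$-balanced} if
\begin{align*}
0<\PT((s,s+\ell])\le K\,\PT((t,t+\ell])<\infty\qquad\text{for all } s,t.
\end{align*}
Nothing is assumed below the scale $\ell$, so the measure may have gaps, bursts, and atoms.

\paragraph{Size of a drift} On a block of time $B=(x,x+L]$ we set
\begin{align*}
\drift(B)=\sup_{I\subset B}\ \frac{\PT(I)}{\PT(B)}\,d(\D_I,\D_B),
\end{align*}
where $I$ runs over the intervals $(u,v]$ of positive mass. This is a cumulative sum statistic. It weighs a deviation by the share of the data that it affects. In particular, it discounts very fast oscillations, which resemble the absence of drift, as noted in~\cite{HVH}.

\section{Optimal Adversarial Attacks for Drift Detection}
\label{sec:main}

\subsection{Metrics}
At threshold zero the choice of metric is irrelevant. A positive threshold needs a scale, so we take
\begin{align*}
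d(P,Q)=\sup_{g\in\mathcal G}\left|\int g\,\d P-\int g\,\d Q\right|
\end{align*}
for a class $\mathcal G$ of measurable functions $\X\to[0,1]$. Up to rescaling, this covers total variation, the Kolmogorov--Smirnov distance, the Wasserstein-1 distance on a bounded space, and the maximum mean discrepancy (MMD) of a bounded kernel.

\subsection{Window Adversarials at a Positive Threshold}

\paragraph{The limiting case} Write $e(y)=\exp(2\pi iy)$. The \emph{response} of a test to the frequency $\xi$ is
\begin{align*}
\left|\frac{e(\xi b)-1}{b}+\frac{e(-\xi a)-1}{a}\right|\quad\text{(sliding)},\qquad
\left|\frac{e(\xi b)-1}{b}\right|\quad\text{(reference)}.
\end{align*}
Let $\sigma(\xi)$ be the largest response among the tests of $A$. With $\theta/0=\infty$, define
\begin{align}
\omega_L(\theta)=\frac1L\,\sup_{\xi\ge1/L}\ \min\left\{\frac1\xi,\ \frac{\theta}{\sigma(\xi)}\right\}.\label{eq:omega}
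\end{align}
This quantity involves neither $\PT$ nor $d$ nor $\X$. Our main theorem shows that it is the amount of drift that can be hidden from $A$.

\begin{theorem}
\label{thm:main}
There is a constant $C$, depending only on $k,\ell,K$, such that the following holds for every detector $A$ with $k$ tests, all $0<\theta\le1$, and all $L\ge1$.
\begin{enumerate}
\item \emph{(Guarantee.)} Let $\PT$ be any $K$-balanced measure, $\D_t$ any kernel, and $x\ge CL/\theta$. If $A$ is silent at all times $t$ with $|t-x|\le C(L+\theta^{-1/2})$, then
\begin{align*}
\drift((x,x+L])\le C\,\omega_L(\theta).
\end{align*}
\item \emph{(Attack.)} Let $\PT$ be Lebesgue measure and $P,Q$ any distributions. On the process returned by \cref{algo:adv}, $A$ is silent at all times, and
\begin{align*}
\drift((x,x+L])\ge \tfrac1{50}\,d(P,Q)\,\omega_L(\theta)\qquad\text{for all }x\ge 2L/\theta.
\end{align*}
\end{enumerate}
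Moreover, up to factors depending only on $k$ and $\ell$,
\begin{align}
\omega_L(\theta)\asymp\frac{\omega_1(\theta)}L+
\begin{cases}\min\{1,\theta L\}&\text{if all tests are sliding,}\\ \theta&\text{otherwise.}\end{cases}\label{eq:scales}
\end{align}
\end{theorem}

\begin{algorithm}[t]
\caption{Construction of an Optimal Drift Adversarial}
\label{algo:adv}
\begin{algorithmic}[1]\small
\Function{SineAdversarial}{distributions $P,Q$, detector $A$, threshold $\theta$, block length $L$}
\State choose $\xi\ge1/L$ with $w:=\min\{1/\xi,\theta/\sigma(\xi)\}\ge L\,\omega_L(\theta)/2$
\State $\chi(t)\gets\min\{1,\ \theta\max\{t-1,0\}/L\}$ \Comment{fade in}
\State $f(t)\gets\frac12+\frac{w}{16}\,\frac{\d}{\d t}\big[\chi(t)\sin(2\pi\xi t)\big]$
\State\Return $\D_t=f(t)P+(1-f(t))Q$
\EndFunction
\end{algorithmic}
\end{algorithm}

The guarantee is local, so it also bounds the delay of the alarm. The second term in \eqref{eq:scales} is the contribution of slow drift. The arithmetic of the window lengths enters only through $\omega_1$.

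Letting $\theta\to0$ decides the criterion of~\cite{HVH} for all balanced measures at once.

\begin{corollary}
\label{cor:zero}
Let $A$ consist of sliding tests that run at all times of $\T=\R$. Then $\Adv(A)=\emptyset$ for every balanced $\PT$ if and only if the window lengths are not all integer multiples of one number.
\end{corollary}

Next we optimize over the lengths. Suppose that $A$ has $k_1$ general sliding tests, $k_2$ symmetric sliding tests, and $k_3$ reference tests. Then $\sigma$ depends on $2k_1+k_2+k_3$ \emph{free lengths}. Put
\begin{align*}
\kappa=\begin{cases}(3k_1+k_2-1)/2&\text{if }k_3=0,\\ (3k_1+k_2)/2+k_3-1&\text{if }k_3\ge1.\end{cases}
\end{align*}
Let $\|y\|$ be the distance from $y$ to $\Z$. A number $y$ is \emph{badly approximable} if $\inf_{n\ge1}n\|ny\|>0$. The golden ratio is an example.

\begin{theorem}
\label{thm:rates}
Let $0<\theta\le1$.
\begin{enumerate}
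\item For all lengths, $\omega_1(\theta)\ge c\,\theta^{\kappa/(\kappa+1)}$ with $c=c(k,\ell)>0$.
\item For almost all choices of the free lengths, $\omega_1(\theta)=\theta^{\kappa/(\kappa+1)+o(1)}$ as $\theta\to0$. If there are two free lengths and their ratio is badly approximable, then $\omega_1(\theta)=\Theta(\theta^{\kappa/(\kappa+1)})$.
\item Let $\W$ be any scheme whose windows are intervals with at most $r$ different lengths in $[\ell,1-\ell]$, placed and paired arbitrarily. Under Lebesgue measure, some mixture of $P$ and $Q$ keeps it silent and has drift at least $c(r,\ell)\,d(P,Q)\,\theta^{1-1/r}$ on every block $(x,x+1]$ with $x\ge2/\theta$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\caption{Largest drift that can be hidden on a block of unit length. The exponents in the last six rows cannot be improved by any choice of lengths.}
\label{tab:adv}
{\small
\begin{tabular}{lll}
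\toprule
Tests & Lengths & $\omega_1(\theta)$\\
\midrule
one symmetric, fixed, or growing & arbitrary & $\Theta(1)$\\[0.3em]
two symmetric & badly approximable ratio & $\Theta(\theta^{1/3})$\\
two reference & badly approximable ratio & $\Theta(\theta^{1/2})$\\
one sliding & badly approximable ratio & $\Theta(\theta^{1/2})$\\[0.3em]
$k$ symmetric & almost all & $\theta^{(k-1)/(k+1)+o(1)}$\\
$k$ reference & almost all & $\theta^{(k-1)/k+o(1)}$\\
$k$ sliding & almost all & $\theta^{(3k-1)/(3k+1)+o(1)}$\\
\bottomrule
\end{tabular}}
\end{table}

\Cref{tab:adv} lists the main cases, and shows two effects that cannot be seen at threshold zero. First, under uniform sampling a growing test has no exact adversarials beyond its initial window~\cite{HVH}, but at every positive threshold it eventually misses drift of constant size. Second, combining two symmetric tests can remove all exact adversarials, but a single test with unequal windows is more robust. By part~3, no scheme built from intervals of two lengths improves on that test by more than a constant factor.

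\paragraph{The finite case} Since $\PT$ may have atoms, we can take it to be the counting measure of the time stamps and let $\D_t$ be the empirical distribution of the samples with stamp $t$. Then $\D_W$ is exactly what the detector computes. It changes only when a sample crosses a window boundary, so a test needs at most three evaluations per sample. The guarantee of \cref{thm:main} thus holds for each individual stream with balanced stamps, even if the attacker chooses samples and stamps adaptively. For independent samples we obtain matching statements about the underlying laws.

\begin{corollary}
\label{cor:finite}
There are $c,C>0$, depending only on $k$ and $\ell$, with the following property. Let $d$ be the MMD of a measurable feature map into a separable Hilbert space, whose image has diameter at most one. Let $X_1,\dots,X_M$ be independent, with $X_i$ observed at time $i/n$. Let $0<p\le1/2$, and run $A$ on the samples with a threshold
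\begin{align*}
C\sqrt{\log(M/p)/n}\le\theta\le1/2.
\end{align*}
Call $(x,x+1]$ \emph{interior} if $C/\theta\le x\le M/n-C\theta^{-1/2}$, and compute its drift from the laws of the $X_i$. Each of the following holds with probability at least $1-p$.
\begin{enumerate}
\item If the $X_i$ have the same law, there is no alarm.
\item If an interior block $(x,x+1]$ has drift above $C\omega_1(\theta)$, there is an alarm within distance $C\theta^{-1/2}$ of $x$.
\item For suitable $v_i\in[0,1]$, the stream $X_i\sim v_iP+(1-v_i)Q$ causes no alarm, although every interior block has drift at least $c\,d(P,Q)\,\omega_1(\theta)$.
\end{enumerate}
\end{corollary}

\section{Examples}
\label{sec:examples}

\paragraph{Fibonacci windows} Consider the usual detector that splits the last $n$ samples into two windows. If the halves are equal, it misses drift of constant size for every $n$. Now let the window sizes be consecutive Fibonacci numbers, such as $89$ and $144$. After division by $n$ they lie within $O(n^{-2})$ of a pair in the golden ratio. For that pair $\sigma(\xi)\ge c/\xi$ on $[1,\infty)$, by the proof of \cref{thm:rates}. The response is $O(\xi)$-Lipschitz in the lengths, so the bound persists, with half the constant, for $\xi\le c'n$. Hence
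\begin{align*}
\omega_1(\theta)=O(\sqrt\theta+1/n).
\end{align*}
At the smallest threshold allowed in \cref{cor:finite}, the largest hidden drift is therefore of order $(\log(M/p)/n)^{1/4}$. The detector uses no more memory and no more comparisons than before.

\paragraph{Unbalanced sampling} The balance condition cannot be dropped. Take one sliding test, let $\lambda$ be a large multiple of $2\pi/b$, and set $\d\PT=\exp(\lambda t)\,\d t$. On any window $(t-l,t]$ with $l\ge\ell$, the function $f(t)=(1+\cos\lambda t)/2$ has mean
\begin{align*}
\frac12+\frac12\operatorname{Re}\frac{\exp(i\lambda t)}{1+i}+O(\exp(-\lambda\ell)).
\end{align*}
The main term is $b$-periodic. So for any $\theta>0$ the test is silent on $fP+(1-f)Q$ once $\lambda$ is large. On the other hand, $I=(x,x+1-\pi/\lambda]$ holds a share of about $\exp(-\pi)$ of $B=(x,x+1]$, and the oscillating terms of $f_I$ and $f_B$ have opposite signs. Thus the drift is at least a constant times $d(P,Q)$ on arbitrarily late blocks, whatever the ratio $a/b$ is.

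\section{Conclusion}
\label{sec:conclusion}
We determined, up to a constant factor, how much drift can be hidden from any finite combination of sliding, fixed, and growing windows. The result extends the characterization of~\cite{HVH} to positive thresholds, unknown observation times, and finite streams. It also gives a simple design rule: use unequal sliding windows whose ratio is far from all fractions with small denominator.

At threshold zero the criterion of~\cite{HVH} allows arbitrary windows, whereas our guarantee needs sliding windows to be adjacent. For windows separated by a gap we have only the lower bound in \cref{thm:rates}. We have not optimized the constants or measured them experimentally.

\newpage\appendix

\section{Proofs}
Throughout, $c$ and $C$ are positive constants that depend only on $k,\ell,K$ and may change from line to line. We write $\mu=\PT$ and $w_L=L\,\omega_L(\theta)$.

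We first record two facts about the response. Since $|e(y)-1|\le2\pi|y|$ and $|e(y)-1-2\pi iy|\le2\pi^2y^2$, every response is at most $4\pi|\xi|$, and that of a sliding test is at most $2\pi^2\xi^2$. Clearly $w_1\le\min\{1,w_L\}$, and taking $\xi=1/L$ in \eqref{eq:omega} gives
\begin{align}
w_L\ge c\,\theta L,\qquad\text{and}\qquad w_L\ge c\min\{L,\theta L^2\}\ \text{ if all tests are sliding.}\label{eq:basic}
\end{align}
Furthermore, a sliding test has response at most $C(|\alpha|+\delta^2)$ whenever
\begin{align}
\xi b\equiv\delta b+\alpha\quad\text{and}\quad-\xi a\equiv-\delta a+\alpha\pmod 1.\label{eq:resonance}
\end{align}
Indeed, deleting $\alpha$ from both phases changes the response by at most $4\pi|\alpha|/\ell$, and what remains is the response to $\delta$.

\subsection{Proof of \cref{thm:main}}
We begin with the attack.

\begin{proof}[Proof of part 2]
Let $\eta=1/16$ and $h(t)=\eta w\chi(t)\sin(2\pi\xi t)$, so that $f=1/2+h'$. At the two corners of $\chi$ we take one-sided derivatives. Since $w\le1/\xi\le L$, the function $w\chi$ is $\theta$-Lipschitz. Hence $|h'|\le\eta(1+2\pi)\le1/2$, and $f$ takes values in $[0,1]$.

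The mean of $f-1/2$ on $(u,v]$ is $(h(v)-h(u))/(v-u)$. For the windows $(t-a,t]$ and $(t,t+b]$, replacing $\chi$ by the constant $\chi(t)$ changes this mean by at most $\eta\theta$. After this replacement, the two means of a sliding test differ by at most $\eta w\sigma(\xi)\le\eta\theta$. In the same way, for a reference test,
\begin{align}
|f_{(t,t+b]}-1/2|\le2\eta\theta\qquad\text{for all }t\ge0.\label{eq:flat}
\end{align}
A fixed reference window has mean $1/2$. A growing one has mean within $|h(t)|/t\le\eta\theta$ of $1/2$. So in all cases
\begin{align*}
d(\D_{W_1},\D_{W_2})=|f_{W_1}-f_{W_2}|\,d(P,Q)\le3\theta/16.
\end{align*}

Let $B=(x,x+L]$ with $x\ge2L/\theta$, so that $\chi=1$ on $[x,x+L]$. This interval contains $t_j=x+j/(4\xi)$ for $0\le j\le3$. We have
\begin{align*}
h(t_{j+1})-2h(t_j)+h(t_{j-1})=-2h(t_j)\quad(j=1,2),\qquad h(t_1)^2+h(t_2)^2=(\eta w)^2.
\end{align*}
One of the two second differences thus has modulus at least $\sqrt2\eta w$. It is the difference of the integrals of $f-f_B$ over two adjacent intervals of equal length, so one of these integrals has modulus at least $\eta w/\sqrt2$. Hence $\drift(B)\ge d(P,Q)\,\eta w/(\sqrt2L)\ge d(P,Q)\,\omega_L(\theta)/50$.
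\end{proof}

For the guarantee we show that the integral of the process is nearly an affine function of the cumulative mass. The argument uses three classical devices: Doeblin's coupling~\cite{lindvall}, a variation count in the spirit of Koksma's inequality, and affine approximation over a sequence of scales, as in elliptic regularity theory~\cite{caffarelli}.

Rescale $\mu$ so that all intervals $(t,t+\ell]$ have mass in $[1,K]$. Let $H=C_1(L+\theta^{-1/2})$, where $C_1\ge1$ is chosen last and does not affect the other constants. Assume that $x\ge4C_1L/\theta$, which implies $x\ge2H$, and that $A$ is silent for $|t-x|\le H$. Fix $g\in\mathcal G$ and put $f(t)=\int g\,\d\D_t\in[0,1]$. Then $|f_{W_1}-f_{W_2}|\le\theta$ for these comparisons.

From now on we measure time from $x$, so that the stream starts at $-x$ and $B=(0,L]$. Define
\begin{align*}
G(t)=\mu((-x,t]),\qquad F(t)=\int_{(-x,t]}f\,\d\mu.
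\end{align*}
For $u\le v$, balance gives $G(v)-G(u)\le C(1+v-u)$, and also $G(v)-G(u)\ge c(v-u)$ if $v-u\ge\ell$. A \emph{residual} of slope $s$ is a function $h=F-sG-s'$ with $s,s'\in\R$. For $1\le R\le H$ let
\begin{align*}
\Omega(R)=\min_{h\text{ residual}}\ \sup_{|t|\le R}|h(t)|.
\end{align*}
The minimum is attained because it is a distance to a finite-dimensional space. Slope zero shows that $\Omega(R)\le CR$. Comparing the values at $\pm R$ then shows that a minimizer has slope $|s|\le C$. For $I=(u,v]\subset B$ and any residual $h$,
\begin{align}
\mu(I)(f_I-f_B)=h(v)-h(u)-\frac{\mu(I)}{\mu(B)}\big(h(L)-h(0)\big).\label{eq:reduction}
\end{align}
So the left side has modulus at most $4\Omega(L)$. Since $\mu(B)\ge cL$ and $g$ is arbitrary, it suffices to prove $\Omega(L)\le Cw_L$.

\begin{lemma}[Reference tests]
\label{lem:ref}
There is a number $\bar f$ such that $|f_{(t,t+b]}-\bar f|\le C\theta$ for every reference test and all $|t|\le H$.
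\end{lemma}
\begin{proof}
For a single fixed test, the mean of its reference window will do. For a growing test, the reference mean is $r(t)=F(t)/G(t)$, and $G(t)\ge cx$ for $|t|\le H$. For $t<t'$ in this range,
\begin{align*}
r(t')-r(t)=\frac1{G(t')}\int_{(t,t']}(f-r(t))\,\d\mu.
\end{align*}
Thus a step of length $b$ changes $r$ by at most $C\theta/x$, and a shorter step changes it by at most $C/x$. Hence $|r(t)-r(0)|\le C(H\theta+1)/x\le C\theta$, and $r(0)$ will do.

It remains to compare the numbers obtained for two tests, with current lengths $b$ and $b'$. The integral
\begin{align*}
\int_0^{b'}\big(F(t+b)-F(t)\big)\,\d t=\int_0^{b+b'}F-\int_0^bF-\int_0^{b'}F
\end{align*}
is symmetric in $b,b'$, and so is its analogue for $G$. Their quotient is therefore a weighted average of the $f_{(t,t+b]}$ and also of the $f_{(t,t+b']}$, with $t\in[0,1]$. So the two numbers differ by at most $C\theta$.
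\end{proof}

To a sliding test we attach a random walk $(S_i)$. At position $t$, put $\mu_-=\mu((t-a,t])$ and $\mu_+=\mu((t,t+b])$. The walk jumps to $t+b$ with probability $\mu_-/(\mu_-+\mu_+)$ and to $t-a$ otherwise. It will always be stopped no later than its exit from $[-H+1,H-1]$. The sequence $G(S_i)$ is a martingale whose increments are bounded by $C$ and have conditional variance $\mu_-\mu_+\in[1,C]$. For every residual $h$ and $|t|\le H-1$,
\begin{align}
\big|\E[h(S_1)\mid S_0=t]-h(t)\big|=\frac{\mu_-\mu_+}{\mu_-+\mu_+}\big|f_{(t,t+b]}-f_{(t-a,t]}\big|\le C\theta.\label{eq:harmonic}
\end{align}
If $A$ has no sliding test, we use the walk with lengths $(b,b)$ for one of its reference tests. It satisfies \eqref{eq:harmonic} by \cref{lem:ref}.

\begin{lemma}[Maximum principle]
\label{lem:max}
For $1\le R\le H-1$ and every residual $h$,
\begin{align*}
\sup_{|t|\le R}|h(t)|\le\sup_{R\le|t|\le R+1}|h(t)|+CR^2\theta.
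\end{align*}
In particular, $\Omega(R)\le C+CR^2\theta$.
\end{lemma}
\begin{proof}
Start the walk at $t\in[-R,R]$ and let $\tau$ be its exit time. The variance bound gives $\E[\tau\wedge i]\le\E(G(S_{\tau\wedge i})-G(t))^2\le CR^2$ for all $i$, so $\E\tau\le CR^2$. By \eqref{eq:harmonic} and optional stopping, $|h(t)-\E h(S_\tau)|\le CR^2\theta$. For the last claim, take the residual that vanishes at $\pm R$. Its slope lies in $[0,1]$, so it is bounded by $C$ on $R\le|t|\le R+1$.
\end{proof}

Let $C_0=3k/\ell$. Given a real $N\ge1$, a \emph{move} is a number of modulus at most $C_0\sqrt N$ that has one of two forms, with integer coefficients:
\begin{itemize}
\item $nb-ma$, where $(a,b)$ belongs to a sliding test and $|m+n|\le N$;
\item $\sum_jn_jb_j$, where the $b_j$ belong to the reference tests and $|n_j|\le C_0N$.
\end{itemize}

\begin{lemma}[Moves change residuals little]
\label{lem:move}
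Let $R\ge\sqrt N$ and $4R\le H-1$. Let $h$ be a residual of slope $s$ with $|h|\le\Omega$ on $[-4R,4R]$. If $t,t'\in[-2R,2R]$ and $t'-t$ is a move, then
\begin{align*}
|h(t')-h(t)|\le C\Big(\frac{\sqrt N}R\,\Omega+R^2\theta\Big).
\end{align*}
If $A$ has a reference test, then also $|s-\bar f|\le C(\Omega/R+\theta)$.
\end{lemma}
\begin{proof}
\emph{Sliding moves.} Let $t'-t=nb-ma$. By exchanging $t$ and $t'$ we may assume $\nu=m+n\ge0$. Run independent walks $S$ from $t$ and $S'$ from $t'$, where $S'$ rests during the first $\nu$ steps. Modulo $a+b$, every jump equals $b$, and $t'-t$ equals $\nu b$. So for $i\ge\nu$ the difference $S_i-S'_i$ lies in $(a+b)\Z$. It changes by at most $a+b$ per step, and hence cannot change sign after time $\nu$ without vanishing.

Put $Z_i=G(S_i)-G(S'_i)$. Let $\tau$ be the first time $i$ at which one of the following occurs:
\begin{enumerate}
\item[(i)] one of the walks is outside $[-3R,3R]$;
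\item[(ii)] $i\ge\nu$ and $|Z_i|\ge R$;
\item[(iii)] $i\ge\nu$ and $S_i=S'_i$.
\end{enumerate}
As in \cref{lem:max}, $\E\tau\le CR^2$. Up to time $\tau$, the process $Z$ is a bounded martingale whose increments are bounded by $C$ and have conditional variance in $[1,C]$. Since $G$ is monotone, $Z$ does not change sign between the times $\nu$ and $\tau$. Therefore
\begin{align*}
\E|Z_\tau|=\E|Z_{\tau\wedge\nu}|\le|Z_0|+C\sqrt\nu\le C\sqrt N.
\end{align*}
So (ii) holds at time $\tau$ with probability at most $C\sqrt N/R$. On $\{\tau>\nu\}$ we have $|Z_\tau|\le R+C$, which gives
\begin{align*}
\E[\tau-\tau\wedge\nu]\le\E[Z_\tau^2-Z_{\tau\wedge\nu}^2]\le(R+C)\,\E|Z_\tau|.
\end{align*}
As $\nu\le N\le R\sqrt N$, we obtain $\E\tau\le CR\sqrt N$, and hence
\begin{align*}
\E\big(G(S_\tau)-G(t)\big)^2+\E\big(G(S'_\tau)-G(t')\big)^2\le CR\sqrt N.
\end{align*}
In case (i), one of these two squares is at least $cR^2$. So (i) also has probability at most $C\sqrt N/R$, and we conclude that $\P[S_\tau\ne S'_\tau]\le C\sqrt N/R$. Both walks end in $[-4R,4R]$. By \eqref{eq:harmonic},
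\begin{align*}
|h(t)-h(t')|\le2\Omega\,\P[S_\tau\ne S'_\tau]+C\theta\,\E\tau,
\end{align*}
which gives the claim.

\emph{Reference moves.} By \cref{lem:ref}, the function $h_0=F-\bar fG$ changes by at most $C\theta$ along each step $\pm b_j$ inside $[-H,H]$. We have $h=h_0+(\bar f-s)G-s'$. Taking $\lfloor R/b_1\rfloor$ steps of length $b_1$ from $0$ gives $cR\,|s-\bar f|\le2\Omega+CR\theta$, which is the bound on the slope.

The move from $t$ to $t'$ consists of at most $CN$ steps. Order them so that each step points towards $t'$, with an arbitrary choice when the current position is $t'$. This is possible because the remaining steps sum to the remaining displacement. The path stays within distance one of the interval between $t$ and $t'$. Hence $|h_0(t')-h_0(t)|\le CN\theta$, and
\begin{align*}
|h(t')-h(t)|\le CN\theta+C\sqrt N\,|s-\bar f|.
\end{align*}
The claim follows from the bound on the slope and $N\le R^2$.
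\end{proof}

The link with sine waves comes from the transference theorem~\cite{banaszczyk}. We use it in the following form: for a lattice of full rank in $\R^n$, the covering radius times the length of a shortest nonzero vector of the dual lattice is at most $n$.

\begin{lemma}[Sums of moves are dense]
\label{lem:dense}
There is a constant $C_2$ with the following property. Put $\rho=C_2w_1$ and $N=\rho/\theta$. Then $N\ge1$, and if $\rho\le1$, every $y\in[-1,1]$ lies within $\rho$ of a sum of at most $k$ moves.
\end{lemma}
\begin{proof}
By \eqref{eq:basic} we have $N\ge cC_2$, so we may assume $\sqrt N\ge4k/\ell$.

Divide the tests into groups. Each sliding test is a group of its own, with integer variables $m,n$, \emph{displacement} $nb-ma$, and \emph{counter} $m+n$. The reference tests together form one group, with variables $n_j$, displacement $\sum_jn_jb_j$, and counters $n_j$ for $j\ge2$. In each group, the displacement and the counters form an invertible linear function of the variables. Call the displacements $z_1,z_2,\dots$, where the reference group comes first if there is one. The vectors
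\begin{align*}
\Big(\frac1\rho\sum_iz_i,\quad\Big(\frac{z_i}{\sqrt N}\Big)_{i\ge2},\quad\Big(\frac\nu N\Big)_{\nu\text{ a counter}}\Big)
\end{align*}
form a lattice of full rank in dimension at most $2k$.

Suppose that its covering radius is at most one, and take a lattice point within distance one of $(y/\rho,0,0)$. Then $|\sum_iz_i-y|\le\rho$, all counters have modulus at most $N$, and $|z_i|\le\sqrt N$ for $i\ge2$. It follows that $|z_1|\le2k\sqrt N$, and in a reference group that $|n_1|\le3kN/\ell$. So all the $z_i$ are moves, and we are done.

Otherwise the dual lattice has a nonzero vector of length at most $2k$. That is, there is a nonzero linear form
\begin{align*}
\xi\sum_iz_i-\sum_{i\ge2}\delta_iz_i-\sum_\nu\alpha_\nu\nu,\qquad
|\xi|\le\frac{2k}\rho,\quad|\delta_i|\le\frac{2k}{\sqrt N},\quad|\alpha_\nu|\le\frac{2k}N,
\end{align*}
whose coefficients with respect to the integer variables are integers. Put $\delta_1=0$. For a sliding group these coefficients are $\xi b-\delta_ib-\alpha_\nu$ and $-\xi a+\delta_ia-\alpha_\nu$, so \eqref{eq:resonance} holds. For the reference group they lie within $2k/N$ of the numbers $\xi b_j$. Thus $\sigma(|\xi|)=\sigma(\xi)\le C/N$.

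At least one coefficient is nonzero, and all lengths are at most $1-\ell$. Hence $|\xi|(1-\ell)\ge1-4k/\sqrt N\ge1-\ell$, that is, $|\xi|\ge1$. By \eqref{eq:omega},
\begin{align*}
w_1\ge\min\{\rho/(2k),\,cN\theta\}\ge c\rho=cC_2w_1.
\end{align*}
Here $c$ does not depend on $C_2$, so this is impossible for large $C_2$.
\end{proof}

\begin{proof}[Proof of part 1 and of \eqref{eq:scales}]
Take $\rho$ and $N$ from \cref{lem:dense}. Let $R\ge1+kC_0\sqrt N$ with $4R\le H-1$, and let $h$ attain $\Omega(4R)$. Put
\begin{align*}
\varepsilon=\frac{\sqrt N}R\,\Omega(4R)+R^2\theta,
\end{align*}
and note that $\rho=N\theta\le\varepsilon$.

\emph{Step 1: $h$ oscillates by at most $C\varepsilon$ on each closed unit interval $J\subset[-R-1,R+1]$.}
The slope of $h$ is bounded, so its total variation on $J$ is at most $C$. This settles the case $\rho\ge1/8$. Otherwise let $u,v\in J$, and choose $q=\lfloor1/(3\rho)\rfloor\ge2$ disjoint closed intervals of length $2\rho$ in $J$. By \cref{lem:dense}, each of them contains a point reached from $u$ by at most $k$ moves, and a point reached in this way from $v$. All intermediate points lie in $[-2R,2R]$. By \cref{lem:move}, the values of $h$ at the two points are within $C\varepsilon$ of $h(u)$ and $h(v)$, respectively. Passing through the intervals from left to right and using the two kinds of points alternately, we get from the variation bound that
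\begin{align*}
(q-1)\big(|h(u)-h(v)|-C\varepsilon\big)\le C.
\end{align*}
Hence $|h(u)-h(v)|\le C\varepsilon+C\rho\le C\varepsilon$.

\emph{Step 2: iteration over scales.}
Subtract from $h$ the function $\lambda G+\lambda'$ that agrees with it at $\pm R$. Then $|\lambda|\le C\Omega(4R)/R\le C\varepsilon$. By Step~1, the new residual is bounded by $C\varepsilon$ on $R\le|t|\le R+1$. So \cref{lem:max} gives $\Omega(R)\le C\varepsilon$. Consequently there is a constant $C_3\ge1+kC_0$ such that, with $R_0=C_3\sqrt N$,
\begin{align*}
\frac{\Omega(R)}{R^2}\le\frac12\cdot\frac{\Omega(4R)}{(4R)^2}+C\theta\qquad\text{for }R_0\le R\le\frac{H-1}4.
\end{align*}
Since $w_1\le1$, we have $R_0\le C\theta^{-1/2}$. Now choose $C_1$ so that $H-1\ge4\max\{L,R_0,\theta^{-1/2}\}$. For $\theta^{-1/2}\le R\le H-1$, \cref{lem:max} gives $\Omega(R)/R^2\le C\theta$ directly. For smaller $R\ge R_0$, we iterate the last display until the radius first reaches $\theta^{-1/2}$, and sum the geometric series. Thus
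\begin{align}
\Omega(R)\le CR^2\theta\qquad\text{for }R_0\le R\le H-1.\label{eq:decay}
\end{align}

\emph{Step 3: conclusion.}
We have $R_0^2\theta\le Cw_1$. Using \eqref{eq:decay} with $R=\max\{L,R_0\}$, together with $\Omega(L)\le CL$, gives
\begin{align}
\Omega(L)\le C\big(w_1+\min\{L,\theta L^2\}\big).\label{eq:final1}
\end{align}
Suppose that there is a reference test, and let $h$, of slope $s$, attain $\Omega(4R_0)\le Cw_1$. \Cref{lem:move} and $\theta\le Cw_1$ give $|s-\bar f|\le Cw_1$. So $h_0=F-\bar fG$ oscillates by at most $Cw_1$ on $[0,1]$. Every point of $[-L,L]$ is at most $CL$ steps of length $b_1$ away from $[0,1]$, and each step changes $h_0$ by at most $C\theta$. Hence
\begin{align}
\Omega(L)\le C(w_1+\theta L).\label{eq:final2}
\end{align}
Use \eqref{eq:final1} if all tests are sliding and \eqref{eq:final2} otherwise. By \eqref{eq:basic}, the right side is at most $Cw_L$. In view of \eqref{eq:reduction}, this proves part~1. It also proves the lower bound on $\omega_L$ in \eqref{eq:scales}. For the upper bound, apply \eqref{eq:reduction} and \eqref{eq:final1} or \eqref{eq:final2} to the attack of part~2, with the total variation metric and mutually singular $P,Q$.
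\end{proof}

\subsection{Proof of \cref{thm:rates} and of the statements in \cref{tab:adv}}
The table consists of special cases of the theorem. We number the tests so that the first one is a reference test whenever $k_3\ge1$.

\begin{proof}[Proof of parts 1 and 3]
Let $\xi_0=1/(a_1+b_1)$ if the first test is a general sliding test, and $\xi_0=1/b_1$ otherwise. Let $N$ exceed a large constant. We look for a positive multiple $\xi$ of $\xi_0$ with $\sigma(\xi)\le C/N$.

If the first test is symmetric or a reference test, its response to $\xi$ vanishes. Otherwise $e(\xi b_1)=e(-\xi a_1)$, and it suffices that $\|\xi b_1\|\le1/N$. For each further test it suffices that
\begin{itemize}
\item $\|\xi b\|\le1/N$, if it is a reference test;
\item $\|\xi b\|\le N^{-1/2}$, if it is symmetric;
\item \eqref{eq:resonance} holds with $|\delta|\le N^{-1/2}$ and $|\alpha|\le1/N$, if it is a general sliding test.
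\end{itemize}
The last condition places $(\xi b,-\xi a)$, modulo $\Z^2$, in a parallelogram of area $4(a+b)N^{-3/2}$. Altogether, the vector of phases must lie, modulo integers, in a symmetric convex set $U$ of volume at least $cN^{-\kappa}$. For large $N$ this set projects injectively to the torus. Translate $U/2$ by the phase vectors of $j\xi_0$ for $0\le j\le CN^\kappa$. By volume, two of the translates meet. Their difference gives $1\le\xi\le CN^\kappa$ with $\sigma(\xi)\le C/N$. (If $\kappa=0$ there are no conditions, and $\xi=\xi_0$ works.) Hence $\omega_1(\theta)\ge c\min\{N^{-\kappa},N\theta\}$, and $N=C\theta^{-1/(\kappa+1)}$ proves part~1.

For part~3, run \cref{algo:adv} with $L=1$ against $r$ fixed tests whose current windows have the given lengths. Then $\kappa=r-1$, so the drift has the stated size. By \eqref{eq:flat}, the mean of $f$ on any interval with one of these lengths is within $\theta/8$ of $1/2$. So no pair of such intervals causes an alarm.
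\end{proof}

\begin{proof}[Proof of part 2]
For $\kappa=0$, part~1 and $\omega_1\le1$ suffice, so let $\kappa>0$. By \eqref{eq:omega}, a bound $\sigma(\xi)\ge c'\xi^{-\gamma}$ on $[1,\infty)$ implies $\omega_1(\theta)\le(\theta/c')^{1/(1+\gamma)}$. Here $c'>0$ may depend on $\gamma$ and on the lengths. We prove such a bound for $\gamma=1/\kappa$ in the badly approximable case, and for every $\gamma>1/\kappa$ almost everywhere.

Suppose that $\xi\ge1$ and $\sigma(\xi)\le\varepsilon$, where $\varepsilon$ is below a small constant. For each free length $l$, let $n_l$ be the integer nearest to $\xi l$, and put $\xi_l=n_l/l$. We claim that
\begin{align}
\begin{aligned}
&|\xi-\xi_b|\le C\varepsilon&&\text{for a reference test,}\\
&|\xi-\xi_b|\le C\sqrt\varepsilon,\quad|\xi_a-\xi_b|\le C\varepsilon&&\text{for a sliding test.}
\end{aligned}\label{eq:necessary}
\end{align}
The first line is immediate. For the second, put $y=\xi b-n_b$ and $z=\xi a-n_a$. The expression that defines the response has real part $-(1-\cos2\pi y)/b-(1-\cos2\pi z)/a$, so $y^2+z^2\le C\varepsilon$. Its imaginary part is
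\begin{align*}
\frac{\sin2\pi y}b-\frac{\sin2\pi z}a=2\pi(\xi_a-\xi_b)+O(\varepsilon^{3/2}).
\end{align*}
This proves \eqref{eq:necessary}. Since $\varepsilon$ is small and $\xi l\ge\ell$, we also have $1\le n_l\le2\xi$, and thus $\xi_l\ge1$.

\emph{Two free lengths $l,l'$.} The triple $(k_1,k_2,k_3)$ is $(1,0,0)$ or $(0,0,2)$, with $\kappa=1$, or it is $(0,2,0)$ or $(0,1,1)$, with $\kappa=1/2$. In each case \eqref{eq:necessary} gives $|\xi_l-\xi_{l'}|\le C\varepsilon^\kappa$. If the ratio is badly approximable, the left side is at least $c'/\xi$. This gives the bound with $\gamma=1/\kappa$.

\emph{Almost all lengths.} We bound the measure of the lengths for which $\sigma(\xi)\le\varepsilon$ for some $\xi\in[2^j,2^{j+1}]$. Fix $b_1$ and one of the at most $2^{j+2}$ values of $n_{b_1}$. This fixes $\zeta=\xi_{b_1}\ge1$. By \eqref{eq:necessary}, every further test has $|\zeta b-n_b|\le C\sqrt\varepsilon$. For a reference test the bound is $C\varepsilon$, because the first test is then a reference test too. This confines $b$ to a set of measure $C\sqrt\varepsilon$ or $C\varepsilon$, respectively, and it determines $n_b$ from $b$. For each general sliding test, the condition $\|a\xi_b\|\le C\varepsilon$ then confines $a$ to a set of measure $C\varepsilon$. By Fubini's theorem the total measure is at most $C2^j\varepsilon^\kappa$.

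For $\varepsilon=2^{-j\gamma}$ with $\gamma>1/\kappa$ these bounds are summable. By the Borel--Cantelli lemma, almost all lengths satisfy $\sigma(\xi)\ge\xi^{-\gamma}$ for all large $\xi$. Now $\sigma(\xi)=0$ holds exactly when $\xi l\in\Z$ for all free lengths $l$, so every integer multiple of a zero is a zero. Hence $\sigma$ has no zero in $[1,\infty)$, and continuity extends the bound to this whole range with some constant $c'$. Finally, let $\gamma\downarrow1/\kappa$ along a sequence.
\end{proof}

\subsection{Proofs of the corollaries}
\begin{proof}[Proof of \cref{cor:zero}]
If all lengths are integer multiples of $l$, then $(1+\sin(2\pi t/l))/2$ belongs to $\Adv(A)$ for Lebesgue measure. Otherwise $\sigma$ has no zero in $[1,\infty)$. It is then bounded below on compact subsets, so $\omega_1(\theta)\to0$ as $\theta\to0$.

For sliding tests, the proof of the guarantee uses the lower bound on $x$ only to ensure that the comparisons near $x$ exist. On $\T=\R$ it therefore applies to every $x$. Let $f\in\Adv_0(A)$, and apply it to the Bernoulli distributions with parameter $f(t)$ and the total variation metric. Letting $\theta\to0$ gives $\int_I(f-f_B)\,\d\mu=0$ for every unit block $B$ and every interval $I=(u,v]\subset B$. So $f$ is almost everywhere constant on each unit block. Blocks shifted by $1/2$ overlap in positive mass, and hence $f$ is almost everywhere constant on $\R$.
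\end{proof}

\begin{proof}[Proof of \cref{cor:finite}]
For large $C$, the condition on $\theta$ implies $n\ell\ge1$. The counting measure on the times $i/n$, $i\ge1$, is then $2$-balanced. Let $\D_{i/n}$ be the law of $X_i$, continued arbitrarily for $i>M$, and let $\hat\D_W$ be the empirical distribution on $W$.

Each window holds $m\ge n\ell/2$ samples. Independence gives $\E\,d(\hat\D_W,\D_W)^2\le1/m$, and the bounded differences inequality gives
\begin{align*}
\P\big[d(\hat\D_W,\D_W)>m^{-1/2}+u\big]\le\exp(-2mu^2).
\end{align*}
The windows select at most $M^2$ different sets of samples. So with probability at least $1-p$, all windows satisfy $d(\hat\D_W,\D_W)\le\theta/4$. We argue on this event.

Part~1 follows from the triangle inequality. If a comparison is silent on the samples, it is silent on $\D_t$ at threshold $2\theta$. Part~2 therefore follows from \cref{thm:main} and $\omega_1(2\theta)\le2\omega_1(\theta)$.

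For part~3, take $f$ from \cref{algo:adv} with $L=1$, and put $v_i=n\int_{(i-1)/n}^{i/n}f(t)\,\d t$. For every interval $I$,
\begin{align*}
\frac1n\sum_{i/n\in I}v_i=\int_If\,\d t+O(1/n),\qquad\frac1n\#\{i:i/n\in I\}=|I|+O(1/n).
\end{align*}
So discretization changes the window means by $O(1/(n\ell))$ and the drift of a unit block by $O(d(P,Q)/n)$. Before discretization, the compared means differ by at most $3\theta/16$, and the drift is at least $d(P,Q)\,\omega_1(\theta)/50$. We have $1/n\le2\theta^2/C^2$, and $\omega_1(\theta)\ge c\theta$ by \eqref{eq:basic}. For large $C$, the compared laws are therefore at distance at most $\theta/2$, and the drift is reduced by at most half. By the triangle inequality there is no alarm on the samples.
\end{proof}

\end{document}
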